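# Reversibility and a Cubic Growth Threshold in Gradient-Based Distributed Adaptive Fault-Tolerant Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the adaptive fault-tolerant control laws of Khalili et al. (2015) extend beyond undirected graphs. We assume that the agents have dimension at least two, that the leader is bounded and has a directed path to every follower, and that the signum gains have a strict margin. The laws then achieve consensus for all smooth nonlinearities if and only if the link weights satisfy Kolmogorov's cycle condition. If the condition fails, then for any gains there is a smooth nonlinearity for which a solution escapes to infinity in finite time, starting arbitrarily near consensus with arbitrarily small parameter errors. For the post-isolation controllers with parameter projection, we decide exactly when such an escape is possible. The nonlinearities must be allowed a growth exponent above three, and the weights among the faulty agents of some strong component must fail to be symmetrizable. Below exponent three, projection keeps all solutions bounded on every such graph.

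## 1. Introduction

Fault-tolerant control (FTC) of a multi-agent system relies on a communication network that may itself be imperfect. The two ends of a link may use different weights, or one direction may be lost. It is therefore useful to know which network assumptions an FTC scheme really needs. Khalili et al. (2015) combine a signum consensus law with gradient adaptation driven by each agent's neighborhood error. They prove leader-follower consensus for undirected follower graphs, without restricting the gains or the growth of the nonlinearities.

Several sufficient conditions for more general graphs are available. Khalili et al. (2018, 2020) consider bidirectional links with possibly asymmetric weights. Das and Lewis (2010) obtain ultimate boundedness on strongly connected digraphs, using bounded basis functions, leakage and a gain condition. Other authors handle directed graphs by changing the adaptive architecture (Imran et al., 2019; Mei et al., 2021). The closest negative result known to us is spectral. With constant regressors and no signum term, the loop is a second-order consensus system, which nonreal Laplacian eigenvalues destabilize for some gains (Yu et al., 2010). That instability is only exponential, and it cannot make the state unbounded once the estimates are projected.

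This paper gives necessary and sufficient conditions for the laws of Khalili et al. (2015). Call a set of followers *reversible* if, within each strong component, the weights among its members become symmetric after positive row scaling. Under Assumptions 1 and 2 below, we prove the following.

1. If the set of all followers is reversible, consensus is achieved (Theorem 1). If the set of faulty agents is reversible, no solution escapes in finite time (Theorem 2).
2. If all estimates are projected and the nonlinearities grow at most like $|x|^m$, solutions are bounded for $m<3$ and have no finite escape for $m=3$ (Theorem 3).
3. For agents of dimension at least two, every non-reversible set and every $m>3$ admit a finite escape, whatever the gains (Theorem 4).

In particular, bidirectional links alone do not suffice for these laws. Neither does a real Laplacian spectrum.

The energy identity we use is the usual passivity argument (see Arcak, 2007), and rescaling a single detail-balanced component is standard. The counterexample borrows the idea of steering by fast sinusoids from nonholonomic motion planning (Sussmann and Liu, 1991; Murray and Sastry, 1993). To our knowledge, the two characterizations and the cubic threshold are new.

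## 2. Graph Theory Notation

The followers are $1,\dots,M$ and the leader is $M+1$. For $i\ne j$, the weight $k_{ij}$ is positive if $i$ receives the state of $j$, and zero otherwise. We set $k_{ii}=0$. Define $H\in\mathbb R^{M\times M}$ by $H_{ii}=\sum_{j=1}^{M+1}k_{ij}$ and $H_{ij}=-k_{ij}$ for $i\neq j$. Blocks of $H$ are written $H_{SQ}$, with $H_S=H_{SS}$. Strong components always refer to the graph of all followers.

If the leader has a directed path to every follower, every $H_S$ is a nonsingular M-matrix. Its eigenvalues then have positive real parts, and $H_S^{-1}$ is entrywise nonnegative with positive diagonal (Berman and Plemmons, 1994, Chapter 6).

A set $F$ of followers is **reversible** if there are numbers $\pi_i>0$ such that
$$\pi_ik_{ij}=\pi_jk_{ji}\quad\text{whenever } i,j\in F \text{ lie in the same strong component.}\tag{1}$$
By Kolmogorov's criterion (Kelly, 1979, Section 1.5), the set of all followers is reversible exactly when the product of the weights around each directed cycle equals the product in the opposite direction. Undirected graphs, acyclic digraphs and bidirectional trees with arbitrary weights all qualify.

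**Lemma 1.** *Every non-reversible set $F$ contains a set $S$ of one of the following types.*

- *Type I: $S$ is non-reversible and induces a strongly connected subgraph. Put $D=S$.*
- *Type II: $S=\{h,d\}$ lies in one strong component, and $k_{dh}>0=k_{hd}$. Put $D=\{d\}$.*

*For any $S$ of either type, there is a linear map $y\mapsto\Omega(y)$ from $\mathbb R^D$ to the skew-symmetric $S\times S$ matrices such that*
$$\sum_{j\in S}k_{ij}\Omega_{ij}(y)=y_i,\qquad i\in D.\tag{2}$$

**Proof.** Suppose $F$ contains no set of Type II. Its intersection with each strong component then has only bidirectional links, so it splits into mutually unlinked, strongly connected pieces. If all pieces were reversible, $F$ would be reversible. Hence some piece is of Type I.

For Type II, take $\Omega_{dh}=y_d/k_{dh}$. For Type I, we show that $\Omega\mapsto(\sum_jk_{ij}\Omega_{ij})_{i\in S}$ is onto. A vector $\pi$ orthogonal to its range satisfies $\pi_ik_{ij}=\pi_jk_{ji}$ on $S$. If $\pi_i\ne0$ and $k_{ij}>0$, then $\pi_j$ is nonzero and has the sign of $\pi_i$. By strong connectivity, a nonzero $\pi$ has constant strict sign, which would make $S$ reversible. Thus $\pi=0$, and any linear right inverse gives (2). ∎

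## 3. Problem Formulation

Agent $i$ has state $x_i\in\mathbb R^n$. Its $p$th component, called a channel, obeys
$$\dot x_{ip}=\phi_{ip}(x_i)+(1+\theta_{ip})u_{ip}+\eta_{ip}(x_i,t)+\vartheta_{ip}^Tg_{ip}(x_i)+\delta_{ip}(x_i).\tag{3}$$
Here $\eta_{ip}$ is the modeling uncertainty, and $\theta_{ip}\in[\bar\theta_{ip},0]$, with $-1<\bar\theta_{ip}<0$, is a loss of actuator effectiveness. The last two terms form a process fault, with $|\delta_{ip}|\le\alpha_{ip}\bar\delta_{ip}(x_i)$. The functions $\phi_{ip}$, $g_{ip}$ and $\bar\delta_{ip}\ge0$ are known and smooth. The constants $\theta_{ip},\vartheta_{ip},\alpha_{ip}$ are unknown.

Put $\Phi_{ip}=|\phi_{ip}|+|g_{ip}|+\bar\delta_{ip}$. The data have **growth $m$** if $\Phi_{ip}(x)\le C(1+|x|)^m$ in all channels. Throughout, $c$ and $C$ denote positive constants whose values may change.

Let $x^r=x_{M+1}$ be the leader's state, and set
$$z_i=x_i-x^r,\qquad e_i=\sum_jk_{ij}(x_i-x_j).$$
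Thus $e=Hz$, where matrices act on each of the $n$ components separately. Omitting the indices $i,p$, the laws of Khalili et al. (2015) are
$$(1+\hat\theta)u=-\phi-e-\hat\vartheta^Tg-(\bar\kappa+\hat\alpha\bar\delta)\operatorname{sgn}e,\tag{4}$$
$$\dot{\hat\vartheta}=\Gamma ge,\qquad \dot{\hat\alpha}=\Upsilon\bar\delta|e|,\qquad \dot{\hat\theta}=\mathcal P\{\bar\Gamma eu\}.\tag{5}$$
The gains $\bar\kappa,\Upsilon,\bar\Gamma$ are positive constants, $\Gamma$ is positive definite, and $\mathcal P$ keeps $\hat\theta$ in $[\bar\theta,0]$. Each agent is in one of four modes.

- **Baseline mode:** the agent is healthy, and all parameters and estimates are zero.
- **Detection mode:** a fault has been detected but not isolated, and all three laws run.
- **Process mode:** a process fault has been isolated, and $\theta=\hat\theta=\alpha=\hat\alpha=0$.
- **Actuator mode:** an actuator fault has been isolated, and $\vartheta,\hat\vartheta,\alpha,\hat\alpha$ vanish.

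We also allow the other laws in (5) to carry the standard projection onto a compact convex set containing the true parameter. Solutions are absolutely continuous, with $\operatorname{sgn}0$ taking any value in $[-1,1]$.

**Assumption 1.** The signals $x^r$ and $\dot x^r$ are bounded, and $|\eta_{ip}-\dot x^r_p|\le\bar\kappa_{ip}-\mu$ in all channels for some $\mu>0$.

**Assumption 2.** The leader has a directed path to every follower.

Both assumptions are in force from now on. Assumption 2 replaces the requirement of an undirected graph. The bounded leader and the strict margin in Assumption 1 are additions to the original hypotheses, and both hold in the original simulation example.

**Remark 1.** Each agent is reconfigured at most twice. We study a fixed assignment of modes and start the clock when it takes effect. The interval between the occurrence and the detection of a fault is not considered.

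## 4. Guarantees on Directed Graphs

We first record a property of a single channel. Write $\tilde\theta=\theta-\hat\theta$, and similarly for the other parameters, and let
$$E=\tfrac12\big(\tilde\theta^2/\bar\Gamma+\tilde\vartheta^T\Gamma^{-1}\tilde\vartheta+\tilde\alpha^2/\Upsilon\big).$$

**Lemma 2.** *In each channel and each mode, almost everywhere,*
$$\dot E+e\dot z\le-e^2-\mu|e|,\tag{6}$$
$$|\dot z|\le C(1+|e|+\Phi)(1+\sqrt E).\tag{7}$$

**Proof.** Substituting (4) into (3) gives
$$\dot z=-e-\bar\kappa\operatorname{sgn}e+\eta-\dot x^r+\tilde\theta u+\tilde\vartheta^Tg+\delta-\hat\alpha\bar\delta\operatorname{sgn}e.\tag{8}$$
Projection does not increase $\dot E$, so (5) gives
$$\dot E\le-e\tilde\theta u-e\tilde\vartheta^Tg-\tilde\alpha\bar\delta|e|.$$
Adding $e$ times (8) proves (6). Inequality (7) follows from (4) and (8), because $\hat\theta\in[\bar\theta,0]$ and $|\hat\vartheta|+|\hat\alpha|\le C(1+\sqrt E)$. ∎

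### 4.1 Reversible Sets

Let $S$ be a reversible subset of one strong component. Put $\Pi=\operatorname{diag}(\pi_i)_{i\in S}$, scaled so that $\min_i\pi_i=1$. The matrix $\Pi H_S$ is symmetric and congruent to $\Pi^{1/2}H_S\Pi^{-1/2}$, so it is positive definite.

Write $e_S=H_S(z_S-w)$, where $w$ is a linear function of the tracking errors of the in-neighbors of $S$ outside $S$. Define
$$V=\tfrac12(z_S-w)^T\Pi H_S(z_S-w)+\sum_{i\in S}\sum_p\pi_iE_{ip}.$$
By (6),
$$\dot V\le-|e_S|^2-\mu|e_S|-e_S^T\Pi\dot w.\tag{9}$$
The velocity $\dot w$ is not known to be square integrable, so the last term needs care.

**Theorem 1.** *Suppose that the set of all followers is reversible. Then, for all modes, gains, smooth data and initial conditions, all signals are bounded and $x_i-x^r\to0$ for every $i$.*

**Proof.** Order the strong components so that each receives information only from itself, earlier components and the leader. We show by induction that, on the maximal interval of existence, the states and estimates of each component are bounded, and that its tracking errors are Lipschitz and integrable.

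Let $S$ be the next component. By induction, $w$ is bounded, Lipschitz and integrable; for the first component $w=0$. Choose $b$ with $|\Pi\dot w|\le b$. Let $\chi$ be a smooth compactly supported function with values in $[0,1]$ that equals one on $\{|e_S|\le b\}$, and set
$$W=V+\chi(e_S)\,e_S^T\Pi w.$$
Then $|W-V|\le C$ and $(1-\chi)|e_S^T\Pi\dot w|\le|e_S|^2$.

On the support of $\chi$, the states $x_i$, $i\in S$, lie in a fixed bounded set. There (7) gives $|\dot e_S|\le C(1+V)$. Hence (9) yields
$$\dot W\le-\mu|e_S|+C(1+V)|w|.$$
Since $w$ is integrable, Gronwall's inequality bounds $W$ and $V$. Integrating once more shows that $e_S$ is integrable. Thus $z_S=w+H_S^{-1}e_S$ is bounded and integrable, and it is Lipschitz by (7). This completes the induction.

The solution is therefore bounded and exists for all time. A Lipschitz integrable function on $[0,\infty)$ tends to zero, so $z\to0$. ∎

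**Theorem 2.** *Suppose that all agents outside a reversible set $F$ are healthy and in baseline mode. Then no solution escapes in finite time. In particular, a single faulty agent cannot cause a finite escape.*

**Proof.** Consider a solution on $[0,T)$ with $T<\infty$, and take the strong components in the same order. Assume that the signals of all earlier components are bounded. Their tracking errors are then Lipschitz by (7).

Split the next component into its part $S$ in $F$ and the remainder $Q$. Put $W=V+|z_Q|^2$, with $V=0$ if $S$ is empty. The tracking errors and neighborhood errors of this component are at most $C(1+\sqrt W)$. In baseline mode, $|\dot z_{jp}|\le|e_{jp}|+2\bar\kappa_{jp}$, so
$$|\dot z_Q|+|\dot w|\le C(1+\sqrt W).$$
By (9), $\dot W\le C(1+W)$. The signals of this component are therefore bounded on $[0,T)$ as well. ∎

### 4.2 Parameter Projection on Arbitrary Graphs

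Without reversibility, constant weights $\pi_i$ are not available. We replace them with state-dependent weights that involve only the channels whose scaled errors are nearly the largest.

**Theorem 3.** *Suppose that all estimates are projected onto compact sets and that the data have growth $m$. If $m<3$, every solution is bounded. If $m=3$, every solution grows at most exponentially.*

**Proof.** We may assume $m\ge1$. Index the $Mn$ channels by $k$, and regard $H$ as an $Mn\times Mn$ matrix. Set
$$v=H^{-1}\mathbf 1>0,\qquad \nu=\frac1{4\max_kH_{kk}v_k}\le\frac14,\qquad \psi(r)=\Big(\frac{\max\{0,|r|-1+\nu\}}{\nu}\Big)^3.$$
For $z\neq0$, define $U(z)>0$ by
$$\sum_k\psi\big(z_k/(v_kU)\big)=1.$$
The left side has a strictly negative derivative in $U$ wherever it is positive. Hence $U$ is well defined, $C^2$, homogeneous of degree one and comparable to $|z|$.

Since $\psi(\pm1)=1$, we have $|z_k|\le v_kU$ for all $k$. The derivative $\partial_kU$ has the sign of $z_k$ when $|z_k|>(1-\nu)v_kU$, and it vanishes otherwise. On the larger open set where $|z_k|>(1-2\nu)v_kU$, the sign pattern of $H$ gives
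$$e_k\operatorname{sgn}z_k\ge\big((Hv)_k-2\nu H_{kk}v_k\big)U\ge U/2.$$
Therefore $\lambda_k=\partial_kU/e_k$, extended by zero outside this set, is nonnegative, $C^1$ for $z\ne0$, and homogeneous of degree $-1$. Euler's identity $U=\sum_kz_k\partial_kU$ gives $\sum_k|\partial_kU|\ge c$, so
$$\sum_k\lambda_ke_k^2=\sum_k|\partial_kU|\,|e_k|\ge cU.$$

Consider $W=U+\sum_k\lambda_kE_k$. The $E_k$ are bounded by projection, and $|\nabla\lambda_k|\le CU^{-2}$. For $U\ge1$ we have $U\le W\le U+C$, and (7) gives $|\dot z|\le CU^m$. By (6),
$$\dot W=\sum_k\lambda_k(e_k\dot z_k+\dot E_k)+\sum_kE_k\nabla\lambda_k^T\dot z\le-cU+CU^{m-2}.\tag{10}$$
If $m<3$, then $W$ is nonincreasing whenever $U$ exceeds a fixed level, so $U$ is bounded. If $m=3$, then $\dot W\le CW$ whenever $U\ge1$. ∎

## 5. Finite Escape on Non-Reversible Sets

We now show that reversibility and the exponent three are both sharp. A parameter error acts as a small store of energy, which is spent when an agent moves against its neighborhood error. In a non-reversible set, small fast oscillations can refill the stores of all escaping agents at once.

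### 5.1 Construction of the Trajectory

Let $S$, $D$ and $\Omega$ be as in Lemma 1, and let $Q$ consist of all followers outside $S$. In this subsection $z_i$ and $e_i$ are scalars. Terms involving $Q$ are absent if $Q$ is empty.

Using the agent labels as frequencies, define
$$X_i(y,s)=\cos(is)+\sum_{j\in S}\Omega_{ij}(y)\frac{\sin(js)}j\quad(i\in S),\qquad Y=H_SX.$$
A prime denotes $\partial/\partial s$, and $\langle\cdot\rangle$ denotes the mean over $s\in[0,2\pi]$. Orthogonality gives $\langle X_jX_i'\rangle=(\Omega_{ij}-\Omega_{ji})/2=\Omega_{ij}$. By (2),
$$\langle X\rangle=\langle Y\rangle=0,\qquad \langle Y_iX_i'\rangle=-y_i\quad(i\in D).\tag{11}$$

**Lemma 3.** *Fix $m>3$ and constants $\bar\kappa_i>0$ and $\ell_i\ge0$. There is a constant $C_0$ with the following property. For every sufficiently small $\tau>0$, there are a smooth curve $z:[0,\tau)\to\mathbb R^M$, with $e=Hz$, and primitives $I_i$ of $e_i$ for $i\in S$, such that:*

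*(a) $|z(0)|\le C_0\sqrt\tau$ and $0\le I_i(0)\le2\tau$.*

*(b) For $j\in Q$, $e_j<0$ and $\dot z_j=-e_j+\bar\kappa_j$.*

*(c) For $i\in S$, $0<e_i\le C_0(1+|z_i|)$, and $z_i\to+\infty$ as $t\to\tau$.*

*(d) For $i\in S$, the function $q_i=\dot z_i+e_i+\bar\kappa_i+\ell_iI_i$ satisfies*
$$\Big|\int_0^te_iq_i\,dt'\Big|\le C_0\tau\qquad(0\le t<\tau).$$

*(e) For $i\in S$, $|q_i|+I_i\le C(1+|z_i|)^m$, where $C$ may depend on $\tau$.*

**Proof.** Constants written $C_0$ or $c_0$ are independent of $\tau$. Other constants may depend on $\tau$.

*Step 1: the slow motion.* Choose $\beta>M$ with $m(\beta-M)\ge3\beta+1$, which is possible because $m>3$. For $\tau<1$, let
$$R(t)=\tau(1-t/\tau)^{-\beta}.$$
Then $\dot R\ge\max\{1,R\}$ and $R\ddot R/\dot R^2=1+1/\beta$.

Put $A=H_Q-H_{QS}H_S^{-1}H_{SQ}$ and $B=-H_{QS}H_S^{-1}\ge0$. The matrix $A$ is invertible with nonpositive off-diagonal entries, so $\exp(-At)\ge0$ for $t\ge0$. Once $e_S(\cdot)$ and $z_Q(0)$ are prescribed, the differential equation in (b) determines the whole curve through
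$$z_S=H_S^{-1}(e_S-H_{SQ}z_Q),\qquad e_Q=Az_Q-Be_S,\qquad \dot z_Q=-e_Q+\bar\kappa_Q.\tag{12}$$

Let $(\bar z,\bar e)$ solve (12) with
$$\bar e_i=R\ \ (i\in D),\qquad \bar e_h=\tau^2/R\ \ \text{(Type II only)},\qquad \bar e_Q(0)=-\sqrt\tau\,\mathbf 1.$$
Variation of constants gives
$$\bar e_Q(t)=-\sqrt\tau\exp(-At)\mathbf 1+\int_0^t\exp(-A(t-t'))\big(A\bar\kappa_Q-B\dot{\bar e}_S\big)\,dt'.$$
The entries of $\dot{\bar e}_S$ indexed by $D$ contribute a nonpositive vector of size at most $C_0R$. The rest of the integral has size at most $C_0\tau$, since $\bar e_h$ has total variation $\tau$. For small $\tau$, therefore,
$$-C_0(1+R)\le\bar e_j\le-\sqrt\tau/2,\qquad j\in Q.\tag{13}$$
It follows that $\dot{\bar z}_Q=O(R)$ and $\ddot{\bar z}_Q=O(\dot R)$.

Define
$$\bar I_i=\tau+\int_0^t\bar e_i\,dt',\qquad \bar q_i=\dot{\bar z}_i+\bar e_i+\bar\kappa_i+\ell_i\bar I_i\quad(i\in S),\qquad y_i=\bar q_i/\dot R\quad(i\in D).$$
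We claim that $y$ and $\dot y$ are bounded. By (12), $\bar q_i=(H_S^{-1}\dot{\bar e}_S)_i+r_i$ with $r_i=O(R)$ and $\dot r_i=O(\dot R)$. The first term divided by $\dot R$ is an affine function of $R^{-2}$, which is Lipschitz in $t$. Also,
$$\frac{d}{dt}\frac{r_i}{\dot R}=\frac{\dot r_i}{\dot R}-\frac{r_i\ddot R}{\dot R^2}=O(1).$$
This proves the claim.

*Step 2: the fast motion.* For a small number $a>0$, put
$$s(t)=\frac{R^4}{4a^2},\qquad \xi(t)=\frac aR\,X(y(t),s(t)).$$
In Steps 2 and 3, the constants in $O(\cdot)$ are independent of $a$.

Let $\zeta$ solve $\dot\zeta=-A\zeta+BH_S\xi$ with the terminal condition $\zeta(\tau)=0$. Since $\xi=O(a/R)$ and $1/R$ decreases, both $\zeta$ and $\dot\zeta$ are $O(a/R)$. Define
$$z_Q=\bar z_Q+\zeta,\qquad z_S=\bar z_S+\xi-H_S^{-1}H_{SQ}\zeta,\qquad I_i=\bar I_i-\int_t^\tau(H_S\xi)_i\,dt'.$$
This curve satisfies (12) with $e_S=\bar e_S+H_S\xi$, and $\dot I_i=e_i$. Moreover, $e-\bar e$ and $I_i-\bar I_i$ are $O(a/R)$.

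On $S$ we have $\bar e_i\ge\tau^2/R$. Together with (13), this shows that for small $a$,
$$\bar e_i/2\le e_i\le2\bar e_i\ \ (i\in S),\qquad -C_0(1+R)\le e_j<0\ \ (j\in Q).\tag{14}$$
Properties (a) and (b) follow for small $a$. Differentiating $\xi$ gives
$$q_i=\bar q_i+\frac{R^2\dot R}aX_i'-\frac{a\dot R}{R^2}X_i+O(a/R),\qquad i\in S.\tag{15}$$

*Step 3: the energy balance.* Let $P(y,s)$ be smooth, $2\pi$-periodic in $s$ and of zero mean. For every $k\le3$, uniformly in $t$,
$$\int_0^tR^k\dot R\,P(y,s)\,dt'=O(a^2).\tag{16}$$
To see this, let $\tilde P$ be a periodic primitive of $P$ in $s$. Since $\dot s=R^3\dot R/a^2$, the integrand equals
$$a^2R^{k-3}\Big(\frac d{dt}\tilde P-\partial_y\tilde P\,\dot y\Big).$$
Now integrate by parts, using that $R^{k-3}$ is bounded and monotone and that $\dot y$ is integrable.

For $i\in D$, we have $e_i=R+aY_i/R$ and $\bar q_i=\dot Ry_i$. Multiplying by (15) gives
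$$e_iq_i=\dot R\Big[R\,(y_i+Y_iX_i')+\frac{R^3}aX_i'+\frac aR(y_iY_i-X_i)-\frac{a^2}{R^3}X_iY_i\Big]+O(a).\tag{17}$$
By (11), the first three terms in the bracket have zero mean. By (16), their contributions to the integral are $O(a^2)$, $O(a)$ and $O(a^3)$. The fourth contributes $O(a^2)$, because $\int_\tau^\infty R^{-3}\,dR<\infty$. Thus (d) holds on $D$ once $a$ is small enough. Fix such an $a$.

For Type II, it remains to treat agent $h$. Since $k_{hd}=0$,
$$H_{hh}z_h=e_h+\sum_{j\in Q}k_{hj}z_j.\tag{18}$$
By (b) and (14), we have $|q_h-\dot e_h/H_{hh}|\le C_0(1+R)$ and $0<e_h\le2\tau^2/R\le2\tau$. Consequently,
$$\Big|\int_0^te_hq_h\,dt'\Big|\le\frac{2\tau^2}{H_{hh}}+C_0\int_0^\tau\frac{2\tau^2}R(1+R)\,dt'\le C_0\tau^2.$$
This completes the proof of (d).

*Step 4: growth.* By (b), each $z_j$ with $j\in Q$ is increasing. Then (12) and (14) show that all coordinates of $z$ are at least $-C_0$, and that $z_i\ge c_0R-C_0$ for $i\in D$.

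For Type II, take a simple directed path from $d$ to $h$. It has between $1$ and $M-2$ interior vertices, all in $Q$. An interior vertex $j$ with predecessor $l$ satisfies
$$\dot z_j\ge-H_{jj}z_j+k_{jl}z_l-C.$$
Hence a bound $z_l\ge c(\tau-t)^{-b}-C$ with $b>1$ implies $z_j\ge c(\tau-t)^{1-b}-C$. We apply this along the path and finish with (18).

For both types, we conclude that
$$z_i\ge c(\tau-t)^{-(\beta-M)}-C,\qquad i\in S.$$
Together with the bound on $D$ and $e_h\le2\tau$, this proves (c). Finally, (15) gives
$$|q_i|+I_i\le CR^2\dot R\le C(\tau-t)^{-(3\beta+1)}.$$
The choice of $\beta$ now gives (e). ∎

### 5.2 Realization by the Closed-Loop System

Fix all gains. Let every agent in $Q$ be healthy, and assign any of the three adaptive modes to each agent in $S$. Only the first channels of the agents in $S$ will be faulty.

In such a channel, let $\rho_i$ denote a scalar process parameter $\vartheta_{i1}$ in process mode, and the actuator parameter $\theta_{i1}$ in the other two modes. Let $\gamma_i$ be its learning rate. Fix any true value $\rho_i$ and any initial estimate $\hat\rho_i(0)\ne\rho_i$, interior to the projection interval if there is one.

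In detection mode we use the kind of design simulated by Khalili et al. (2015). The estimates $\hat\vartheta$ and $\hat\alpha$ are unprojected, $\bar\delta_{i1}$ is constant, and $(1+|x_{i1}|)|g_{i1}(x_i)|$ is bounded, as it is for Gaussian basis functions.

**Theorem 4.** *Let $n\ge2$, $m>3$ and $\varepsilon>0$. Let $F$ be non-reversible, take $S\subseteq F$ from Lemma 1, and make any choices as above. Then there are smooth data of growth $m$, a leader satisfying Assumption 1 with $\eta=0$, and a solution with $|z(0)|<\varepsilon$, such that*
$$x_{i1}(t)\to+\infty\quad\text{as } t\to\tau,\qquad i\in S,$$
*for some $\tau<\varepsilon$. Along this solution, $|\hat\rho_i(t)-\hat\rho_i(0)|<\varepsilon$, and $\hat\rho_i$ never reaches the boundary of its projection interval.*

**Proof.** Take $x^r=(0,b\tanh t,0,\dots,0)$, where $b>0$ is smaller than every $\bar\kappa_{ip}$. In all channels with $p\ge2$, set $\phi$, the fault parameters and the estimates to zero. Then $x_{ip}=x^r_p$ solves these channels, with $\operatorname{sgn}0=-\dot x_p^r/\bar\kappa_{ip}$. The second coordinate of every agent thus serves as a clock.

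In the first channels, use the curve of Lemma 3 and drop the index $p=1$. Take $\ell_i=\Upsilon_i\bar\delta_i^2$ in detection mode and $\ell_i=0$ otherwise. By (b), the healthy agents satisfy their closed-loop equations.

In the process and actuator modes, put $q_i^*=q_i$. In detection mode, take no process fault and set
$$\hat\alpha_i=\Upsilon_i\bar\delta_iI_i,\qquad \hat\vartheta_i=\Gamma_i\int_0^tg_ie_i\,dt',\qquad q_i^*=q_i+\hat\vartheta_i^Tg_i.$$
These estimates obey (5), with $\hat\vartheta_i(0)=0$ and $0\le\hat\alpha_i(0)\le C_0\tau$. By (c), $e_i|g_i|\le C_0$, so $|\hat\vartheta_i|\le C_0\tau$. Hence $q_i^*$ also satisfies (d) and (e).

Define $\tilde\rho_i=\rho_i-\hat\rho_i$ as the continuous square root, with the prescribed initial value, in
$$\tilde\rho_i(t)^2=\tilde\rho_i(0)^2-2\gamma_i\int_0^te_iq_i^*\,dt'.\tag{19}$$
For small $\tau$, property (d) keeps $\tilde\rho_i$ as close as we wish to its nonzero initial value. In particular, projection never acts. The smooth function $G_i=q_i^*/\tilde\rho_i$ satisfies
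$$\tilde\rho_iG_i=q_i^*,\qquad \dot{\hat\rho}_i=\gamma_ie_iG_i.$$

Since $e_i>0$, these identities are exactly (8) and the adaptive law for $\hat\rho_i$, provided that along the trajectory $g_i=G_i$ in process mode and $u_i=G_i$ in the other modes. By (4), the latter requirement is
$$\phi_i=-(1+\hat\theta_i)G_i-e_i-\bar\kappa_i-\hat\vartheta_i^Tg_i-\hat\alpha_i\bar\delta_i.$$
In each mode, then, one function of the agent's state must take prescribed smooth values $J_i(t)$ along the trajectory. By (c) and (e), $|J_i|\le C(1+|z_i|)^m$.

Extend $J_i$ and $z_i$ smoothly to negative times, with $J_i=0$ for $t\le-1$. Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Define the required function at $(\omega_1,\dots,\omega_n)\in\mathbb R^n$ to be
$$J_i(t)\,\chi(\omega_1-z_i(t))\quad\text{if }\omega_2=b\tanh t\text{ for some }t<\tau,\tag{20}$$
and zero otherwise. Because $z_i(t)\to\infty$, this function vanishes near every point with $\omega_2=b\tanh\tau$. It is therefore smooth on $\mathbb R^n$. It has growth $m$ and takes the prescribed values. Set all unspecified data to zero. The curve is now a closed-loop solution, and (a) and (c) finish the proof. ∎

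**Remark 2.** A leakage term $-\sigma\hat\rho_i$ in the adaptive law does not prevent the escape. It adds $2\sigma\int_0^t\hat\rho_i\tilde\rho_i\,dt'$ to the right side of (19). This term is $O(\tau)$ while $\tilde\rho_i$ stays near its initial value, so the same proof applies.

The conclusions of Theorem 3 also cannot be strengthened to boundedness at $m=3$, or in general to consensus for $m<3$.

**Theorem 5.** *Let $S$ be a non-reversible strong component. Put its agents in process or actuator mode, with gains and parameters chosen as above, and let all other agents be healthy. Each of the following occurs for a suitable leader satisfying Assumption 1, with the estimates staying arbitrarily close to their initial values.*

*(i) If $n\ge2$, there are smooth data of growth $3$ for which $z_S$ grows exponentially.*

*(ii) If $n\ge3$, then for every $R>0$ there are smooth compactly supported data for which $z_S$ is periodic and $e_{i1}\ge R/2$ for all $i\in S$.*

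**Proof.** Keep the agents upstream of $S$ at consensus. No other agent outside $S$ influences $S$, so $e_S=H_Sz_S$. The set $S$ is of Type I. We work in the first channels and put $v=H_S^{-1}\mathbf 1$.

For (i), take $R=\exp(t)$, $y_i=v_i+1+\bar\kappa_i/R$ and $z_S=Rv+\xi$, with $\xi$ as in Step 2 of Lemma 3. Since $\dot y=O(1/R)$ is integrable, (16) holds on $[0,\infty)$.

The remainder in (15) is now $aY_i/R+O(a/R^2)$, so the remainder in (17) is $aY_i+O(a/R)$. Its first part is covered by (16) with $k=-1$, and its second part is integrable. Thus $\int_0^te_iq_i\,dt'=O(a)$ uniformly in $t$. For a fixed small $a$, we also have $e_i>0$, $z_i\ge cR$ and $|q_i|\le CR^3$. Apply (19) and (20) with $\tau=\infty$.

For (ii), keep $R$ and $y$ constant and take $z_S=Rv+aX(y,t/a^2)$. By (11),
$$\langle e_iq_i\rangle=-y_i+R^2+\bar\kappa_iR+a^2\langle Y_i^2\rangle.$$
For small $a$, the implicit function theorem gives a vector $y$, bounded as $a\to0$, for which all these means vanish. The product $e_iq_i$ is $O(1/a)$ and has period $2\pi a^2$. Its integral is therefore periodic and $O(a)$. Also, $e_i=R+O(a)$.

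Equation (19) now produces periodic functions $J_i$. Take
$$x^r=\big(0,\ b\cos(t/a^2),\ b\sin(t/a^2),\ 0,\dots,0\big)$$
with $b/a^2$ smaller than every signum gain. Each $x_i$, $i\in S$, traces a smooth embedded closed curve. The values $J_i$ on this curve extend to a smooth compactly supported function. ∎

Theorems 1–4 combine as follows.

**Corollary 1.** *Let $n\ge2$, fix a graph satisfying Assumption 2, and fix all gains. Let the leader and the uncertainty range over those satisfying Assumption 1.*

1. *The laws (4)–(5) achieve consensus for all modes, smooth data, faults and initial conditions if and only if the follower weights satisfy Kolmogorov's cycle condition.*
2. *Let faults be confined to a set $F$, with the faulty agents in actuator mode or in process mode with projection. A finite escape is possible for some data of growth $m$ if and only if $F$ is non-reversible and $m>3$.*

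## 6. Illustrative Example

Consider the five-agent network of Khalili et al. (2015), with the single weight $k_{34}$ changed from $1$ to $1+\epsilon$:
$$H=\begin{bmatrix}2&-1&0&0&-1\\-1&3&0&0&-1\\0&0&2+\epsilon&-1-\epsilon&-1\\0&0&-1&2&-1\\-1&-1&-1&-1&4\end{bmatrix}.$$
For $\epsilon=0$, Theorem 1 gives consensus for all smooth data. For any nonzero $\epsilon>-1$, the non-reversible sets are exactly those containing $\{3,4,5\}$. Equation (2) is solved by
$$\Omega_{34}=\frac{y_3+y_4+y_5}{\epsilon},\qquad \Omega_{45}=\Omega_{34}+y_4,\qquad \Omega_{53}=\Omega_{45}+y_5.$$
Faults in these three agents can cause a finite escape, while faults in any two agents cannot. If one direction of the link is lost, so that $\epsilon=-1$, faults in agents 3 and 4 suffice. The original regressor $x^2\cos x$ has growth $2$, so with projected estimates its solutions are bounded for every $\epsilon\ge-1$.

The spectrum of $H$ gives no warning of the escape. For $\epsilon=0$, direct substitution shows that the only eigenvectors with zero fifth entry are multiples of $(0,0,1,-1,0)^T$, and that their eigenvalue $3$ is simple. A multiple eigenvalue would have an eigenvector with zero fifth entry, so all eigenvalues are simple. For small $|\epsilon|$, the spectrum therefore remains real and positive, and $H+H^T$ remains positive definite.

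## 7. Conclusion

Under Assumptions 1 and 2, and for agents of dimension at least two, the consensus guarantee of Khalili et al. (2015) extends exactly to the graphs satisfying Kolmogorov's cycle condition. On all other graphs, parameter projection guarantees boundedness exactly for growth exponents below three. Finite escape requires a non-reversible set of faulty agents, and every such set admits it.

These results concern the laws (4)–(5), and do not exclude other adaptive architectures. The nonlinearities in the counterexamples depend on the graph, the gains and the initial parameter errors. They are large and rapidly oscillating, and the growth bound restricts only their values. The corresponding questions for scalar agents and for polynomial nonlinearities are not settled here.
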